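# A Sorting Proof of Supermodularity in Batch State Estimation with M-Matrix Priors and Single-State Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work revisits finite-horizon sensor scheduling for the *batch state estimation* (BSE) of a linear Gaussian system. Singh, Yong and Frazzoli proved that the mean square batch error is supermodular in the schedule when each sensor reads a single state with independent noise and the batch prior information matrix is a strictly diagonally dominant M-matrix with a strictly ultrametric inverse. We give a short, self-contained proof of their theorem. We keep their measurement model and ask only that the prior information matrix be positive definite with non-positive off-diagonal entries, a relaxation that is already known. The proof writes each error variance as the maximum of a quadratic function and sorts two maximizers coordinate by coordinate. It needs no derivative, series or inverse-update formula, and it does not use the non-negativity of the inverse of an M-matrix. Under the same assumptions, the factor-$\frac12$ guarantee for greedy scheduling follows.**

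***Index Terms*—Batch state estimation; Sensor scheduling; Supermodularity; M-matrices; Greedy algorithms.**

## I. Introduction

A sensor network with limited power or bandwidth can read only a few of its sensors at each time-step. The *batch state estimation* (BSE) problem asks which sensors to read so that the whole state trajectory is estimated with the least mean square error. There are too many schedules to compare directly, so schedules are usually built greedily. Greedy selection has a guarantee when the error is non-increasing and *supermodular*, i.e., when a measurement helps less once others have been taken [1].

The mean square error is not supermodular in general [2]. Singh, Yong and Frazzoli [3, Theorem 2] proved that it is supermodular for single-state sensors with independent noises, provided that the batch prior information matrix is a strictly diagonally dominant M-matrix with a strictly ultrametric inverse. The current work gives a simpler proof of that theorem.

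**Literature Review.** The proof in [3] interpolates between two schedules, differentiates along the segment, and obtains the sign of the derivative from a single time-step result [4, Theorem 4].

Closely related inequalities have been proved in other settings. For *noise-free* measurements, [5] treats M-matrices by power series and closed walks, and [6] treats graph Laplacians by block inversion. For *noisy* measurements, [7] treats Laplacians by interpolation and the Sherman–Morrison formula. Chen and Wei [8, Theorem 3] use repeated rank-one updates to treat positive definite matrices with non-positive off-diagonal entries, with one sensor per coordinate and equal noise variances. Mai and Abed [9, Lemma 3] use M-matrix theory to obtain an entrywise inequality for directed networks.

The simplest proof that we know is the recent one of Jain, Seth and Tomar [10, Section 3.1], which allows repeated sensors and unequal variances. It proves by a Neumann series that the posterior covariance is entrywise non-negative, differentiates that matrix twice, and integrates. The treatments in [6]–[10] all rely on the non-negativity of the inverse of an M-matrix.

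Meanwhile, replacing two optimizers by their pointwise maximum and minimum is a classical device. It underlies Topkis's theorem that partial minimization preserves submodularity [11], and the strong subadditivity of capacity for Dirichlet forms [12, Section 2.1]. Lattice arguments of this kind have also been applied to Markov random field problems with indicator variables [13]. We borrow the device, but use no theorem from these works.

**Contributions.** Our contribution is a proof of [3, Theorem 2] in which this device, applied to absolute values, replaces both the positivity of the inverse and the subsequent computation with it. What remains is a completed square and the rearrangement inequality for two pairs of numbers. For single-state sensors with independent noises, the proof covers every positive definite prior information matrix with non-positive off-diagonal entries. The statement at this level of generality is not new [8], [10].¹

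¹*Notation*: We write $A\succ0$ for a symmetric positive definite matrix, $A_{jk}$ for an entry of $A$, and $z_j$ for a coordinate of a vector $z$. For a set $\mathcal S$ and an element $e$, we abbreviate $\mathcal S\cup\{e\}$ to $\mathcal S+e$.

## II. Problem Formulation

Section II-A recalls the model of [3], and Section II-B states the scheduling problem.

### A. System and Measurement Models

The state $x_t\in\mathbb R^n$ evolves as

$$x_{t+1}=A_tx_t+u_t+w_t, \tag{1}$$

where the inputs $u_t$ are known, and the initial state and the process noises $w_t$ are independent and Gaussian. At time $t\in\{1,\dots,T\}$, the $m$ available sensors offer the entries of

$$y_t=Cx_t+v_t,\qquad v_t\sim\mathcal N(0,V_t),\quad V_t\succ0. \tag{2}$$

The noises $v_t$ are independent of one another and of the states. A *schedule* is a subset $\mathcal S$ of $G_{1:T}\triangleq\{1,\dots,T\}\times\{1,\dots,m\}$, where $(t,s)\in\mathcal S$ means that sensor $s$ is read at time $t$.

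**Definition 1** (Batch Information Matrices)**.** *Let $\bar P$ be the prior covariance of $x_{1:T}=[x_1^\top,\dots,x_T^\top]^\top\in\mathbb R^{nT}$, taken to be positive definite as in [3]. Let $P(\mathcal S)$ be its covariance given the measurements in $\mathcal S$. The batch* prior *and* posterior information matrices *are $\bar\Omega\triangleq\bar P^{-1}$ and $\Omega(\mathcal S)\triangleq P(\mathcal S)^{-1}$.*

We make the same assumption on the sensors as [3].

**Assumption 1** (Single-State Sensors with Independent Noises)**.**

1) *No row of $C$ has more than one non-zero entry.*
2) *Every $V_t$ is diagonal.*

Under Assumption 1, Bayes' rule gives

$$\Omega(\mathcal S)=\bar\Omega+\Delta(\mathcal S),\qquad \Delta(\mathcal S)\triangleq\sum_{e\in\mathcal S}\Delta_e, \tag{3}$$

where each $\Delta_e$ is diagonal with non-negative entries (see Appendix A). In particular, $\Omega(\mathcal S)\succ0$. Nothing else about the model is used below.

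### B. Sensor Scheduling Problem

The mean square error of the optimal estimate of $x_{1:T}$ is the trace of $P(\mathcal S)$. We measure it relative to the prior error:

$$g(\mathcal S)\triangleq\operatorname{trace}P(\mathcal S)-\operatorname{trace}\bar P. \tag{4}$$

**Problem 1** (Budgeted Sensor Scheduling)**.** *Given integers $1\le r_t\le m$, minimize $g(\mathcal S)$ over the* feasible *schedules, i.e., those that read at most $r_t$ sensors at each time $t$.*

## III. Supermodularity in Batch Sensor Scheduling

We first fix the terminology, and then state the main result and its consequence for greedy scheduling.

### A. Supermodular Functions

**Definition 2** (Normalized, Monotone and Supermodular)**.** *A function $f:2^{G_{1:T}}\to\mathbb R$ is* normalized *if $f(\emptyset)=0$, and* non-increasing *if $f(\mathcal S')\le f(\mathcal S)$ whenever $\mathcal S\subseteq\mathcal S'$. It is* supermodular *if*

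$$f(\mathcal S+e)+f(\mathcal S')\le f(\mathcal S)+f(\mathcal S'+e) \tag{5}$$

*for all $\mathcal S\subseteq\mathcal S'\subseteq G_{1:T}$ and all $e\in G_{1:T}\setminus\mathcal S'$.*

Inequality (5) says that $e$ lowers $f$ at least as much at $\mathcal S$ as it does at the larger set $\mathcal S'$.

### B. Supermodularity of the Batch Error

We begin with a standard formula for a diagonal entry of an inverse, proved in Appendix B.

**Proposition 1** (Error Variance as a Maximum)**.** *Let Assumption 1 hold, and fix $i\in\{1,\dots,nT\}$. For every schedule $\mathcal S$,*

$$P(\mathcal S)_{ii}=\max_{z\in\mathbb R^{nT}}q_{\mathcal S}(z),\qquad q_{\mathcal S}(z)\triangleq2z_i-z^\top\Omega(\mathcal S)z. \tag{6}$$

*Moreover, $g$ is normalized and non-increasing.*

By (6), the left side of (5) for an error variance is attained by two vectors. To bound the right side from below, it is enough to exhibit two vectors that together do at least as well. Sorting supplies them, and yields the main result (see Appendix C).

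**Theorem 1** (Supermodularity Condition)**.** *Let Assumption 1 hold, and suppose that $\bar\Omega\succ0$ satisfies $\bar\Omega_{jk}\le0$ for all $j\ne k$. Then each error variance $\mathcal S\mapsto P(\mathcal S)_{ii}$ is supermodular, and hence so is $g$.*

An M-matrix has non-positive off-diagonal entries by definition, and $\bar\Omega\succ0$ by Definition 1. Thus, Theorem 1 contains [3, Theorem 2] in full. Diagonal dominance and the ultrametric condition play no role.

**Remark 1.** *(Comparison with Earlier Proofs)* The proof in [10] is already short, and the gain over it lies mainly in what the reader must know. That proof uses a spectral bound, the convergence of a matrix series, two derivatives of a matrix inverse, and an integration to return to sets. Ours is a single comparison of four vectors. It needs no preliminary result on M-matrices, since the sign hypothesis enters once, as the sign of a coefficient of $q_{\mathcal S}$. On the other hand, it uses symmetry and treats only the diagonal of $P(\mathcal S)$, so it does not recover the entrywise inequality of [9].

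**Remark 2.** *(Changes of Sign)* Negating some coordinates of $x_{1:T}$ changes neither $\Delta(\mathcal S)$ nor the diagonal of $P(\mathcal S)$. Theorem 1 therefore also applies when $\bar\Omega$ has the required signs after such a change. This is the class of priors identified in [10, Theorem 2.1].

### C. Greedy Algorithm

The *greedy algorithm* of [3] starts from the empty schedule. At each iteration it adds, among the pairs that keep the schedule feasible, one that lowers $g$ the most. It stops when no pair can be added. Theorem 1 gives the guarantee of [3, Theorem 3] by the classical argument of [1], which we include in Appendix D.

**Corollary 1** (Performance Guarantee)**.** *Under the hypotheses of Theorem 1, the greedy schedule $\mathcal S^G$ and any optimal schedule $\mathcal S^*$ for Problem 1 satisfy $g(\mathcal S^G)\le\frac12g(\mathcal S^*)$. Equivalently,*

$$\operatorname{trace}P(\mathcal S^G)\le\tfrac12\big(\operatorname{trace}P(\mathcal S^*)+\operatorname{trace}\bar P\big).$$

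The algorithm is unchanged, and we do not revisit the running-time analysis in [3].

## IV. Conclusion and Future Work

For single-state sensors with independent noises, and a positive definite prior information matrix with non-positive off-diagonal entries, we proved that the batch error is supermodular by sorting two maximizers of a quadratic function. This gives the main theorem of [3] without calculus or M-matrix theory. It would be interesting to know whether a similar exchange of vectors yields useful approximate guarantees when a sensor reads several states at once.

## Appendix

### A. Derivation of the Batch Information Matrix (3)

For $e=(t,s)$, let $c_e\in\mathbb R^{nT}$ hold row $s$ of $C$ in its $t$-th block and zeros elsewhere. The measurement $y_e$ is $c_e^\top x_{1:T}$ plus a noise of variance $\sigma_e^2=(V_t)_{ss}>0$, and these noises are independent by Assumption 1.2. Let $\bar x$ be the prior mean. By Bayes' rule, the posterior density at $x$ is proportional to

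$$\exp\Big(-\tfrac12(x-\bar x)^\top\bar\Omega(x-\bar x)-\tfrac12\sum_{e\in\mathcal S}\sigma_e^{-2}(y_e-c_e^\top x)^2\Big).$$

Collecting the quadratic terms gives (3) with $\Delta_e=\sigma_e^{-2}c_ec_e^\top$. By Assumption 1.1, $c_e$ has at most one non-zero entry, so $\Delta_e$ is diagonal and non-negative.

### B. Proof of Proposition 1

*Proof.* Let $p$ be the $i$-th column of $P(\mathcal S)$, so that $\Omega(\mathcal S)p$ is the $i$-th unit vector. Then

$$P(\mathcal S)_{ii}-q_{\mathcal S}(z)=(z-p)^\top\Omega(\mathcal S)(z-p)\ge0,$$

with equality at $z=p$. This proves (6). By (3), enlarging $\mathcal S$ cannot increase $q_{\mathcal S}(z)$ for any $z$, so $g$ is non-increasing. Finally, $P(\emptyset)=\bar P$ gives $g(\emptyset)=0$. ∎

### C. Proof of Theorem 1

*Proof.* Fix $i$, schedules $\mathcal S\subseteq\mathcal S'$, and $e\notin\mathcal S'$. Let $a$ maximize $q_{\mathcal S+e}$ and let $b$ maximize $q_{\mathcal S'}$. Sort their absolute values into a high vector and a low vector:

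$$h_j\triangleq\max\{|a_j|,|b_j|\},\qquad \ell_j\triangleq\min\{|a_j|,|b_j|\}.$$

Then $a_i+b_i\le h_i+\ell_i$, and for all $j,k$,

$$a_ja_k+b_jb_k\le h_jh_k+\ell_j\ell_k,\quad\text{with equality if }j=k.$$

Indeed, $|a_ja_k|+|b_jb_k|$ either equals the right side or equals $h_j\ell_k+\ell_jh_k$, which is smaller by $(h_j-\ell_j)(h_k-\ell_k)\ge0$.

In $q_{\mathcal S}(z)$, the coefficient of $z_i$ is $2$, and that of $z_jz_k$ for $j<k$ is $-2\bar\Omega_{jk}\ge0$. Comparing term by term therefore gives

$$q_{\mathcal S}(a)+q_{\mathcal S}(b)\le q_{\mathcal S}(h)+q_{\mathcal S}(\ell). \tag{7}$$

The matrices $\Delta_e$ and $D\triangleq\Delta(\mathcal S'\setminus\mathcal S)$ are diagonal and non-negative, and $\ell_j^2\le\min\{a_j^2,b_j^2\}$. Hence

$$a^\top\Delta_ea+b^\top Db\ge\ell^\top(\Delta_e+D)\ell. \tag{8}$$

Subtracting (8) from (7) and using (3), we obtain

$$q_{\mathcal S+e}(a)+q_{\mathcal S'}(b)\le q_{\mathcal S}(h)+q_{\mathcal S'+e}(\ell).$$

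By (6), the left side equals $P(\mathcal S+e)_{ii}+P(\mathcal S')_{ii}$, and the right side is at most $P(\mathcal S)_{ii}+P(\mathcal S'+e)_{ii}$. This is (5) for the $i$-th error variance. Summing over $i$ gives (5) for $g$. ∎

### D. Proof of Corollary 1

*Proof.* Write $\delta(e\,|\,\mathcal S)\triangleq g(\mathcal S)-g(\mathcal S+e)\ge0$. The schedule $\mathcal S^G$ reads exactly $r_t$ sensors at time $t$. We may therefore assign to each $e\in\mathcal S^*\setminus\mathcal S^G$ a distinct pair $\pi(e)\in\mathcal S^G$ with the same time index.

Let $\mathcal R_e$ be the greedy schedule just before $\pi(e)$ was added. At that iteration $e$ could have been added instead, so Theorem 1 and the greedy rule give

$$\delta(e\,|\,\mathcal S^G)\le\delta(e\,|\,\mathcal R_e)\le\delta(\pi(e)\,|\,\mathcal R_e).$$

The terms on the right belong to distinct greedy iterations, so their sum is at most $-g(\mathcal S^G)$. By monotonicity and supermodularity,

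$$g(\mathcal S^*)\ge g(\mathcal S^*\cup\mathcal S^G)\ge g(\mathcal S^G)-\sum_{e\in\mathcal S^*\setminus\mathcal S^G}\delta(e\,|\,\mathcal S^G)\ge2g(\mathcal S^G).$$

The trace form follows from (4). ∎
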